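# APERIODIC OPTIMAL CONTROL FOR UNOBSERVABLE MARKOV DECISION PROCESSES WITH RATIONAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether rational data force a partially observable Markov decision process to have a finitely transient optimal policy in the smallest case: two states, strictly positive transition probabilities and no signals. They do not. For every rational discount factor in (0,1) we construct such a process, with three actions, whose only optimal action sequence from an interval of initial distributions is a coding of the Fibonacci word. Its optimal cost is not piecewise linear and takes transcendental values at rational distributions. We also determine which Sturmian words can be forced in this way by a two-state process with algebraic data and positive nonsingular transition matrices. They are exactly those whose ratio of letter frequencies is a quadratic irrational with negative conjugate.

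For the average cost criterion we construct a process with four states, two actions, no signals, rational costs and strictly positive rational transition matrices in which no eventually periodic action sequence is optimal.

## 1. Introduction

Smallwood and Sondik [19] proved that a partially observable Markov decision process has a piecewise linear optimal cost over every finite horizon. Over an infinite horizon, Sondik [20] singled out the finitely transient policies, whose costs remain piecewise linear. Sawaki and Ichikawa [18] showed that under such a policy the process reduces to a finite Markov chain, so that its cost solves a finite linear system. The question left by this work is when an optimal policy is of this kind.

Madani, Hanks and Condon [15] proved that the exact discounted problem is undecidable, even without signals, when the number of states is unrestricted. Chatterjee, Lurie, Saona and Ziliotto [5] did the same for the average cost of ergodic processes without signals. These reductions say nothing about two states. Among small control problems, Hajek [8] and Dance and Silander [7] found aperiodic Sturmian words to be optimal, the aperiodicity being obtained by choosing a real parameter.

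The known arithmetic results suggest that a rational parameter could not be chosen in this way. Laurent and Nogueira [12] proved that a contracted rotation with algebraic coefficients has a rational rotation number, and such maps describe two-state beliefs under a fixed threshold policy. Luca, Ouaknine and Worrell [14] proved that Sturmian expansions are transcendental in every algebraic base. For the joint spectral radius, the Sturmian counterexamples to periodic optimality in [3] and [9] also depend on a tuned real parameter, and Jungers and Blondel [11] asked whether rational matrices always have a periodic optimum.

We show that optimization can force aperiodic behavior with rational data. The cost parameter at which a Sturmian word becomes optimal is a difference of two transcendental series, one describing the past and one the discounted future. If the discount factor and the mixing rates satisfy a multiplicative relation, the transcendental parts cancel. This gives discounted examples with two states (Theorem 1), and a three-term cancellation gives average cost examples with four states (Theorem 3). All have strictly positive transition matrices and no signals. Theorem 2 is a converse for Sturmian words in discounted two-state processes with algebraic data and positive nonsingular matrices.

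Several tools are borrowed. The convexity argument in Section 5 goes back to Hubbard [10] and Hajek [8], and Lemma 2 is a discounted form of it. The functional equation in Lemma 3 is Mahler's [16]. Values of the series involved were studied by Pellarin [17] for quadratic slopes, by Bugeaud and Laurent [4] at a single point, and in [13] in one variable. Lemma 5 compares two points in two variables for an arbitrary irrational slope. Its use of the Subspace Theorem follows Corvaja and Zannier [6] and [14].

## 2. Statement of the Problem

Take $N$ states and a finite set of actions. Action $e$ has a stochastic matrix $P^e$ and a cost vector $q^e$. No signal is received, so action $e$ changes the belief $\pi$, a point of the probability simplex $\Pi$, into $\pi P^e$. For a discount factor $0<\beta<1$ and an action sequence $w=w_0w_1\cdots$, put

$$C(\pi|w)=\sum_{t\ge0}\beta^t\,\pi P^{w_0}\cdots P^{w_{t-1}}q^{w_t},\qquad C^*(\pi)=\min_w C(\pi|w).$$

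The cost is jointly continuous in $\pi$ and $w$, and tails of optimal sequences are optimal. The function $C^*$ is concave and continuous, and

$$C^*(\pi)=\min_e\{\pi q^e+\beta C^*(\pi P^e)\}.\tag{1}$$

**Definition 1.** The process is *regular* if every $P^e$ is nonsingular and has strictly positive entries. It is *rational* (*algebraic*) if $\beta$ and all entries of the $P^e$ and $q^e$ are rational (algebraic).

We need one property of a finitely transient policy [18]: there is a finite partition of $\Pi$ such that the policy is constant on each cell and sends each cell into a single cell.

**Lemma 1.** Suppose that from some $\pi$ the optimal sequence is unique and is not eventually periodic. Then $C^*$ is not piecewise linear. Moreover, no finitely transient policy and no finite-state controller, randomized or not, is optimal from $\pi$.

**Proof:** If $C^*$ is piecewise linear, then $C^*(\pi)=\min_j\pi\alpha_j$ for finitely many vectors, each attaining the minimum on an open set. By (1), for each $j$ there are $e,k$ such that $\pi\alpha_j=\pi(q^e+\beta P^e\alpha_k)$ on an open set. Hence $\alpha_j=q^e+\beta P^e\alpha_k$. Iteration shows that each $\alpha_j$ is the cost vector of an eventually periodic sequence, a contradiction.

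A finitely transient policy generates an eventually periodic sequence. An optimal controller must produce the unique optimal sequence almost surely. The set of memory states having positive probability at time $t$ then determines both the action and the next such set, so the sequence is again eventually periodic. ∎

**Definition 2.** For irrational $\omega>0$, the *Sturmian word* $w_\omega$ is the infinite word in the letters $a,b$ in which exactly $\lfloor n\omega\rfloor$ letters $b$ precede the $n$-th letter $a$. A *coding* of $w_\omega$ is obtained by replacing $a$ and $b$ with two nonempty finite words of actions. We call $\omega$ a *Sturm ratio* if it is a quadratic irrational with negative conjugate.

Equivalently, $\omega/(1+\omega)$ is a Sturm number in the sense of [1]. The ratio $(\sqrt5-1)/2$ gives the Fibonacci word $abaababa\cdots$.

**Example:** Let $\beta=1/4$ and

$$P^1=\frac1{32}\begin{pmatrix}17&15\\1&31\end{pmatrix},\quad P^2=\frac1{16}\begin{pmatrix}13&3\\5&11\end{pmatrix},\quad P^3=\frac18\begin{pmatrix}5&3\\3&5\end{pmatrix},$$

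$$q^1=(-12,16)^T,\qquad q^2=(57,-39)^T,\qquad q^3=(0,0)^T.$$

If $33/64\le\pi_2\le35/64$, the only optimal sequence is the Fibonacci word with $a=12$ and $b=3$. This is verified after Theorem 1.

## 3. Sturmian Policies

For $u=(n,j)\in\mathbb Z^2$ and $x=(x_1,x_2)$, write

$$x^u=x_1^nx_2^j,\qquad |u|=n+j,\qquad \tau(u)=j-\omega n.$$

Let $U=\{u: n\ge1,\ \tau(u)>0\}$. For $|x_1|,|x_2|<1$ define the Hecke–Mahler series

$$H_\omega(x)=\sum_{u\in U}x^u.$$

Splitting the positive quadrant along the line $\tau=0$ gives

$$H_\omega(x_1,x_2)+H_{1/\omega}(x_2,x_1)=\frac{x_1x_2}{(1-x_1)(1-x_2)}.\tag{2}$$

We first study an auxiliary problem with a real state $y$ and a separate discount factor for each letter. Fix $0<|\lambda_i|<1$ and $0<\beta_i<1$ for $i=1,2$, and a real number $\nu$.

| Letter | Next state | Cost | Discount factor |
|---|---|---|---|
| $a$ | $\lambda_1y+1-\lambda_1$ | $\kappa y-\nu/(1-\beta_2)$ | $\beta_1$ |
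| $b$ | $\lambda_2y$ | $0$ | $\beta_2$ |

Here

$$\kappa=\frac{\lambda_1\lambda_2}{(1-\lambda_1)(1-\lambda_2)(1-\beta_2\lambda_2)}.\tag{3}$$

Let $J(y|w)$ be the total discounted cost of the word $w$. Put $\lambda=(\lambda_1,\lambda_2)$, $B=(\beta_1,\beta_2)$ and $B\lambda=(\beta_1\lambda_1,\beta_2\lambda_2)$.

Attach to $w$ a *past*, that is, a left-infinite word containing infinitely many letters $a$. Since both state maps contract, the past determines an initial state $y$. Number the letters $a$ by consecutive integers $m$, with $m\ge0$ for those in $w$. Let $D_m$ be the number of letters $b$ between the origin and the $a$ numbered $m$, counted negatively in the past. Put $D_m=\infty$ if that letter does not exist. When it does exist, the state just before it is

$$y_m=(1-\lambda_1)\sum_{n\ge1}\lambda_1^{n-1}\lambda_2^{D_m-D_{m-n}}.\tag{4}$$

Define $\chi(m,j)=1$ if $j<D_m$, and $\chi(m,j)=0$ otherwise. Outside $\mathbb Z_+^2=\{m,j\ge0\}$, the function $\chi$ depends only on the past. For $u\ge(1,1)$ put

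$$\epsilon(z,u)=\begin{cases}\chi(z)\,(1-\chi(z-u))&\text{if }\tau(u)>0,\\ \chi(z-u)\,(1-\chi(z))&\text{if }\tau(u)<0,\end{cases}$$

and let

$$A=\sum_{z\in\mathbb Z_+^2}B^z(1-\chi(z)),\qquad E=\sum_{z\in\mathbb Z_+^2}\ \sum_{u\ge(1,1)}B^z\lambda^u\epsilon(z,u).$$

**Lemma 2.** For each past there is a constant $c$ such that, for every $w$,

$$J(y|w)=c+\bigl(H_\omega(\lambda)-H_\omega(B\lambda)-\nu\bigr)A+E.\tag{5}$$

**Proof:** All sums below converge absolutely. Fix $m\ge0$ with $D_m<\infty$, and write $z=(m,j)$ and $u=(n,i)$. The product $\chi(z-u)(1-\chi(z))$ equals one exactly when $j\ge D_m$ and $i\ge j-D_{m-n}+1$. Summing geometric series in $i$ and $j$ and using (4), we get

$$\sum_{j\ge0}\sum_{u\ge(1,1)}B^z\lambda^u\chi(z-u)(1-\chi(z))=\beta_1^m\beta_2^{D_m}\kappa y_m.$$

Also $\sum_{j\ge0}B^z(1-\chi(z))=\beta_1^m\beta_2^{D_m}/(1-\beta_2)$. Both sums vanish if $D_m=\infty$. Hence

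$$J(y|w)=\sum_{z\in\mathbb Z_+^2}\sum_{u\ge(1,1)}B^z\lambda^u\chi(z-u)(1-\chi(z))-\nu A.$$

For $u\in U$ substitute

$$\chi(z-u)(1-\chi(z))=\epsilon(z,u)+\chi(z-u)-\chi(z).$$

A shift of the summation index gives

$$\sum_{z\in\mathbb Z_+^2}B^z\bigl(\chi(z-u)-\chi(z)\bigr)=c_u+(1-B^u)A,$$

where $c_u$ is bounded in $u$ and depends only on the past. Multiplying by $\lambda^u$ and summing over $U$ proves (5). ∎

For $-1<t<\omega$, each of the functions

$$\chi_t^-(z)=\mathbf 1[\tau(z)<t],\qquad \chi_t^+(z)=\mathbf 1[\tau(z)\le t]\tag{6}$$

describes a past and a future, because the corresponding $D_m$ is nondecreasing and $D_{-1}\le0\le D_0$. Both have $E=0$.

For a vector $v=(n_0,j_0)$ of positive integers, put

$$R_v(x)=\sum_{n\ge1,\ j\ge nj_0/n_0}x_1^nx_2^j=\frac{\sum_{n=1}^{n_0}x_1^nx_2^{\lceil nj_0/n_0\rceil}}{(1-x_2)(1-x^v)}.\tag{7}$$

**Lemma 3.** If $\omega$ is a Sturm ratio, there is $M\in SL_2(\mathbb Z)$ with positive entries and eigenvector $(1,\omega)^T$. For every such $M$, every $i\ge1$ and $v=M^i(0,1)^T$,

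$$H_\omega(x)=R_v(x)+\sum_{u\in U}x^{M^iu}.\tag{8}$$

**Proof:** The ring of multipliers of the lattice $\mathbb Z+\mathbb Z\omega$ contains a unit $\mu>1$ of norm one. Multiplication by $\mu$ gives a matrix in $SL_2(\mathbb Z)$ with eigenvectors $(1,\omega)^T$, $(1,\bar\omega)^T$ and eigenvalues $\mu,\mu^{-1}$. Its $k$-th power, divided by $\mu^k$, tends to $(1,\omega)^T(-\bar\omega,1)/(\omega-\bar\omega)$. This limit is positive because $\bar\omega<0$, so a high power serves as $M$.

The matrix $M^i$ preserves $\mathbb Z^2$, the orientation and the ray through $(1,\omega)$. Thus $M^iU$ consists of the lattice points strictly between that ray and the ray through $v$. The remaining points of $U$ are those in (7). ∎

**Lemma 4.** Let $\lambda_1,\lambda_2>0$ and $\nu=H_\omega(\lambda)-H_\omega(B\lambda)$. There is an interval $[y^-,y^+]\subset[0,1]$ of positive length, with $y^-\le\lambda_2$ and $y^+\ge1-\lambda_1$, on which $w_\omega$ is the unique minimizer of $J(y|\cdot)$. The affine function $J(\cdot|w_\omega)$ has slope

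$$\frac{\kappa(1-\beta_2\lambda_2)}{\beta_1\lambda_1\beta_2\lambda_2}\,H_\omega(B\lambda).\tag{9}$$

**Proof:** Take $t=\omega-1=\tau(-1,-1)$ in (6). Both functions have $D_m=\lfloor(m+1)\omega\rfloor$ for $m\ne-1$, so both have future $w_\omega$. The values of $D_{-1}$ are $-1$ and $0$. By (4) the two initial states are

$$y^-=(1-\lambda_1)\lambda_2+s,\qquad y^+=1-\lambda_1+s,\qquad 0<s\le\lambda_1\lambda_2.$$

Fix either past. By (5), $J=c+E$ with $E\ge0$, so a future is optimal exactly when all its $\epsilon(z,u)$ vanish. Consider such a future and any $z\in\mathbb Z_+^2$. Then $\tau(z)\ne t$. The values of $\tau$ at points with two negative coordinates are dense in $\mathbb R$. Choose such a point $z'$ with $\tau(z')$ strictly between $t$ and $\tau(z)$. The equation $\epsilon(z,z-z')=0$ gives $\chi(z)=0$ if $\tau(z)>t$, and $\chi(z)=1$ if $\tau(z)<t$. So the future is $w_\omega$.

For $w\ne w_\omega$, the affine function $J(\cdot|w)-J(\cdot|w_\omega)$ is therefore positive at $y^-$ and $y^+$, and hence between them. Finally, the slope of $J(\cdot|w_\omega)$ is $\kappa\sum_{m\ge0}(\beta_1\lambda_1)^m(\beta_2\lambda_2)^{\lfloor(m+1)\omega\rfloor}$, which equals (9). ∎

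**Theorem 1.** Let $\beta\in(0,1)$ be rational and let $\omega$ be a Sturm ratio. There are a regular rational two-state process with discount factor $\beta$ and a nondegenerate interval of beliefs with the following properties.

(i) From each belief in the interval the optimal sequence is unique, is a coding of $w_\omega$, and is not eventually periodic.

(ii) $C^*$ is not piecewise linear. No finitely transient policy or finite-state controller is optimal from any belief in the interval.

(iii) $C^*$ is transcendental at all but at most one of the algebraic beliefs in the interval.

For $\omega=(\sqrt5-1)/2$, three actions suffice.

**Proof:** Take $M$ from Lemma 3, and let its column sums be $n_1+1$ and $n_2+1$. Put $\lambda=(\beta,\beta)$ and $B=(\beta^{n_1},\beta^{n_2})$. Then $(B\lambda)^u=\lambda^{Mu}$, so (8) shows that

$$\nu=H_\omega(\lambda)-H_\omega(B\lambda)=R_{M(0,1)^T}(\lambda)$$

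is rational. It remains to realize $a$ and $b$ by words of $n_1$ and $n_2$ ordinary actions.

Form a directed graph from two cycles, of lengths $n_1$ and $n_2$, that share only the node $0$. Number the other nodes $1,2,\dots$. The actions are the edges, and $a,b$ are the two cycles. Choose rational numbers $\rho_e\in(0,1)$ whose product around each cycle is $\beta$. Put $f_e(s)=\rho_es+1-\rho_e$ on the cycle $a$ and $f_e(s)=\rho_es$ on the cycle $b$. Put $g_e(s)=\kappa s-\nu/(1-\beta_2)$ on the first edge of $a$, and $g_e=0$ on all other edges.

Let $L$ be a large integer, and define the affine functions $\ell_i(x)=(x-iL)^2-x^2$. For an edge $e$ from $i$ to $j$, define a state map and a cost by

$$T_e(x)=jL+f_e(x-iL),\qquad c_e(x)=g_e(x-iL)+\ell_i(x)-\beta\ell_j(T_ex).$$

Choose a compact interval with rational endpoints whose interior contains all the sets $iL+[0,1]$ and the fixed points of all the $T_e$. Identify it affinely with $\Pi$. Each $T_e$ maps the interval into its interior, so it corresponds to a positive rational stochastic matrix with determinant $\rho_e$. Each $c_e$ corresponds to a rational cost vector.

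Replacing $c_e(x)$ by $c_e(x)+x^2-\beta(T_ex)^2$ adds the square of the initial point to the cost of every sequence. With $s=x-iL$, this modified cost is

$$g_e(s)+s^2-\beta f_e(s)^2.\tag{10}$$

It is a quadratic in $s$ with positive leading coefficient, and its coefficients do not depend on $L$. Choose $K>0$ so that all these quadratics are at least $-K$ on $\mathbb R$ and at most $K$ on $[0,1]$. Then choose $L$ so that they exceed $2K/(1-\beta)$ when $|s|\ge L-1$.

From a point of $iL+[0,1]$, following any path of the graph from node $i$ has modified cost at most $K/(1-\beta)$. Beginning with an edge whose initial node is not $i$ costs strictly more. By induction, every optimal sequence from $x\in[0,1]$ follows the graph, and so codes a word $w$ in $a,b$. Along it the terms $\ell_i$ telescope. Since $\ell_0=0$, its original cost is $J(x|w)$.

Lemma 4 now gives uniqueness. The coding is not eventually periodic, because the two cycles use disjoint actions in an irrational ratio. This proves (i), and (ii) follows from Lemma 1. The slope (9) is transcendental by (2) and statement (D) of the Appendix, which proves (iii). For the golden ratio take $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, so that $n_1=2$ and $n_2=1$. ∎

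**Remark 1.** In the golden case $\nu=\kappa(1-\beta)$, so the cost of $a$ may be rescaled to $y-1$. The Example is this construction with $\beta=1/4$, slopes $1/2,1/2,1/4$, $L=3$ and $x=16\pi_2-8$. Its quadratics (10) are

$$\frac{15s^2+14s-17}{16},\qquad\frac{15s^2-2s-1}{16},\qquad\frac{63s^2}{64}.$$

They are at least $-3/2$ on $\mathbb R$ and at most $1$ on $[0,1]$, so following the graph costs at most $4/3$. A wrong action means $s\le-2$ for action 2, or $s\ge3$ for actions 1 and 3. Its modified cost exceeds $3$, and the total exceeds $3-1/2$. The interval of Lemma 4 contains $[1/4,3/4]$, which gives the stated range of $\pi_2$.

## 4. Properties of $H_\omega$

We now show that the cancellation used in Theorem 1 is possible only for Sturm ratios. The Diophantine results (A), (B) and (C) are stated in the Appendix.

**Lemma 5.** Let $\omega>0$ be irrational. Let $\lambda,\lambda'$ be pairs of real algebraic numbers with $0<|\lambda'_i|<|\lambda_i|<1$ for $i=1,2$. If $\Delta=H_\omega(\lambda)-H_\omega(\lambda')$ is algebraic, then $\omega$ is a Sturm ratio.

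**Proof:** Let $\mathbb K\subset\mathbb R$ be a number field containing all these numbers. Choose a finite set $S$ of places, including the archimedean ones, such that $\Delta$ is an $S$-integer and $\lambda_i,\lambda_i',1-\lambda_i,1-\lambda_i'$ are $S$-units.

Write $\omega=[c_0;c_1,\dots]$, with convergents $j_k/n_k$, and put $v_k=(n_k,j_k)$. For odd $k$, the vectors $v_k,v_{k+1}$ form a basis of $\mathbb Z^2$ and $\tau(v_k)>0>\tau(v_{k+1})$. Put

$$\omega_k=-\tau(v_{k+1})/\tau(v_k)=[0;c_{k+2},c_{k+3},\dots].$$

The points of $U$ not counted by $R_{v_k}$ are $nv_{k+1}+jv_k$ with $n\ge1$ and $j>n\omega_k$. Set $X=(\lambda^{v_{k+1}},\lambda^{v_k})$ and $Y=(\lambda'^{\,v_{k+1}},\lambda'^{\,v_k})$, suppressing $k$ in the notation. Then

$$H_{\omega_k}(X)-H_{\omega_k}(Y)=\Delta-R_{v_k}(\lambda)+R_{v_k}(\lambda').\tag{11}$$

By (7), the right side has logarithmic height $O(n_k)$. Its product $F_k$ with $(1-X_2)(1-Y_2)$ is an $S$-integer of height $O(n_k)$.

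*Step 1: the partial quotients are bounded.* Otherwise $n_{k+1}/n_k$ is unbounded. By (2) we may exchange the two coordinates, which reverses the signs of the $\tau(v_k)$. So we may assume that it is unbounded along odd $k$. Since $\omega_k<1$, $X_i\to0$ and $Y_i/X_i\to0$, the left side of (11) is $X_1X_2(1+o(1))$. It is thus nonzero and at most $e^{-cn_{k+1}}$ in modulus, for some $c>0$. This contradicts (A).

*Step 2: a limiting series.* Pass to a subsequence of odd $k$ along which $\omega_k\to\theta$ and $n_{k+1}/n_k=[c_{k+1};c_k,\dots,c_1]\to\zeta$. By Step 1 both limits have infinite continued fractions, so they are irrational.

Each Laurent monomial in $X_1,X_2,Y_1,Y_2$ defines a sequence of $S$-units. By a diagonal argument, assume that each such sequence is eventually constant or takes no value infinitely often. The eventually constant monomials form a subgroup of $\mathbb Z^4$ with torsion-free quotient. Choose a complement $\Gamma$. For large $k$, each monomial is a fixed nonzero constant times a unique element of $\Gamma$. We always collect terms in this way.

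Distinct elements of $\Gamma$ satisfy no fixed nontrivial linear relation over $\mathbb K$ for infinitely many $k$. Indeed, (C) applied to a shortest such relation would make a ratio of two of them take some value infinitely often.

Define $\deg g=-\lim n_k^{-1}\log|g|$. The degrees of $X_1,X_2,Y_1,Y_2$ are $\zeta d,\ d,\ \zeta d',\ d'$, where $d'>d>0$. Let $\Lambda_X$ and $\Lambda_Y$ be the images in $\Gamma$ of the monomials in $X$ and in $Y$. Since $\zeta$ is irrational, both have rank two. Form the series

$$F=(1-X_2)(1-Y_2)\bigl(H_\theta(X)-H_\theta(Y)\bigr)=\sum_{g\in\Gamma}f_g\,g.$$

Only finitely many terms have degree below a given bound. The coefficients of $H_{\omega_k}$ are zero or one and converge to those of $H_\theta$. Hence, for every fixed $T>0$,

$$F_k=\sum_{\deg g\le T}f_g\,g+O(e^{-Tn_k}).\tag{12}$$

*Step 3: $F$ has finitely many terms.* Apply (B) to the vector whose coordinates are $F_k$ and the elements of $\Gamma$ occurring in (12), with $1$ included. Use the coordinate forms at all places, with one exception: at the given real place, replace $F_k$ by $F_k-\sum_{\deg g\le T}f_gg$.

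By the product formula, each $S$-unit coordinate contributes one to the product in (B). That product is therefore $O(\exp(Cn_k-Tn_k/[\mathbb K:\mathbb Q]))$, with $C$ independent of $T$. For a large fixed $T$, all coordinates have height $O(n_k)$ and (B) yields a linear relation along a subsequence. By Step 2 it involves $F_k$. Thus $F_k=\sum f'_gg$ along that subsequence, for a fixed finite sum.

Suppose that $f_{g_1}\ne f'_{g_1}$ for some $g_1$. Choose $T$ larger than $\deg g_1$ and all degrees in that finite sum. Then

$$\sum_{\deg g\le T}(f_g-f'_g)g=O(e^{-Tn_k}).$$

This is impossible if the sum has one term. Otherwise apply (B) to its monomials, replacing the coordinate $g_1$ by the sum at the real place. The product is exponentially small in $n_k$, so the monomials satisfy a linear relation, contrary to Step 2. Hence $F=\sum f'_gg$.

*Step 4: $\Lambda_X=\Lambda_Y$.* Regard $\Gamma$ as a lattice in $\Gamma\otimes\mathbb R$. Put

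$$\Sigma_X=(1-X_2)H_\theta(X)=\sum_{n\ge1}X_1^nX_2^{\lceil n\theta\rceil},$$

and define $\Sigma_Y$ likewise. Then $F=(1-Y_2)\Sigma_X-(1-X_2)\Sigma_Y$. The support of $\Sigma_X$ lies within bounded distance of a ray with irrational direction in the plane of $\Lambda_X$. The same holds for $Y$.

The series $(1-Y_2)\Sigma_X$ has infinite support. Otherwise the support of $\Sigma_X$ would contain an infinite arithmetic progression, and its direction would be rational. By Step 3, infinitely many of these terms cancel against $(1-X_2)\Sigma_Y$, so the two rays coincide. The smallest rational subspace containing this ray is the plane of $\Lambda_X$, and also that of $\Lambda_Y$. Thus $\Gamma$ has rank two.

Let $\psi$ be a linear form that vanishes on the ray and has $\psi(X_2)>0$. It is injective on $\Gamma$. Introduce the formal sums $\Phi_X=\sum_{u\in\mathbb Z^2}X^u$ and $\Phi_Y=\sum_{u\in\mathbb Z^2}Y^u$, whose supports are $\Lambda_X$ and $\Lambda_Y$. Consider points of sufficiently high degree in any fixed strip about the ray. There $H_\theta(X)$ agrees with $\Phi_X$ where $\psi>0$ and vanishes where $\psi<0$. Similarly, $H_\theta(Y)$ agrees with $\Phi_Y$ on one side and vanishes on the other.

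If $H_\theta(Y)$ vanishes on the side $\psi<0$, put $\Psi=H_\theta(X)-H_\theta(Y)$. Otherwise put $\Psi=H_\theta(X)-H_\theta(Y)+\Phi_Y$. At the points considered, $\Psi$ vanishes where $\psi<0$ and equals $\Phi_X\mp\Phi_Y$ where $\psi>0$. Since $(1-Y_2)\Phi_Y=0$, in both cases

$$(1-X_2)(1-Y_2)\Psi=F.$$

Let $g_0$ be the monomial of the nonzero polynomial $(1-X_2)(1-Y_2)$ with least $\psi$, and let $\eta>0$ be the gap to the next value. Take $g$ of high degree with $0<\psi(g)<\eta$. The coefficient of $gg_0$ in $F$ is a nonzero multiple of the coefficient of $g$ in $\Psi$, because all other contributions come from $\psi<0$. By Step 3 this coefficient is zero.

So $\Lambda_X$ and $\Lambda_Y$ have the same points of high degree in the strip $0<\psi<\eta$. As the direction is irrational, every coset of $\Lambda_X\cap\Lambda_Y$ contains such points. Therefore $\Lambda_X=\Lambda_Y$.

*Step 5: conclusion.* There are now a matrix $G\in GL_2(\mathbb Z)$ and constants $\gamma_i$ such that

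$$Y_i=\gamma_iX_1^{G_{i1}}X_2^{G_{i2}},\qquad i=1,2,\tag{13}$$

along the subsequence. Taking degrees gives $G(\zeta,1)^T=\mu(\zeta,1)^T$ with $\mu=d'/d>1$. Thus $\mu$ is an irrational quadratic unit and $|\bar\mu|<1$.

Let $\phi$ be any homomorphism into $\mathbb R$ from the multiplicative group generated by the $\lambda_i,\lambda_i'$. Apply $\phi$ to (13) with $i=2$, divide by $n_k$ and pass to the limit:

$$\phi(\lambda'_1)+\omega\phi(\lambda'_2)=\mu\bigl(\phi(\lambda_1)+\omega\phi(\lambda_2)\bigr).\tag{14}$$

A rational-valued $\phi$ with $\phi(\lambda_2)\ne0$ shows that $\omega\in\mathbb Q(\mu)$. For rational-valued $\phi$, equation (14) remains true with $\bar\omega,\bar\mu$ in place of $\omega,\mu$. By linearity it then holds for every $\phi$. Take $\phi=-\log|\cdot|$, so that $\phi(\lambda_i')>\phi(\lambda_i)>0$. If $\bar\omega>0$, the conjugate equation gives $\bar\mu>1$, which is false. Hence $\bar\omega<0$. ∎

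**Theorem 2.** Consider a regular algebraic two-state process and an irrational $\omega>0$. Suppose that from some belief a coding of $w_\omega$ is optimal and no eventually periodic sequence is optimal. Then $\omega$ is a Sturm ratio.

**Proof:** Use the coordinate $x=\pi_2$, and let $x_0$ be the given belief. The action words $a,b$ act by affine maps $T_a,T_b$ with algebraic coefficients and slopes $0<|\lambda_1|,|\lambda_2|<1$. Let $\beta_1,\beta_2$ be their total discount factors. Let $V(x)$ be the cost of $bbb\cdots$, and put

$$g=c_a+\beta_1V\circ T_a-V,$$

where $c_a$ is the discounted cost incurred during $a$. The function $g$ is affine with algebraic coefficients. By telescoping, the cost of any word in $a,b$ from $x$ is $V(x)$ plus the discounted sum of $g$ over the occurrences of $a$.

Let $v=(n,j)\in\mathbb Z_+^2$ satisfy $t_v=\omega-1-\tau(v)\in(-1,\omega)$. Then $\lfloor n\omega\rfloor\le j\le\lfloor(n+1)\omega\rfloor$, so $w_\omega$ has a prefix with $n$ letters $a$ and $j$ letters $b$. Seen from the end of that prefix, the word is described by (6) with $t=t_v$. We can let $v\to\infty$ with $t_v\to0$ from either side. The limits $\chi_0^-$ and $\chi_0^+$ differ only at $z=0$. They have the same past, and their values of $A$ differ by one. The beliefs converge to the point determined by that past, because the maps contract. By continuity, both futures are optimal from that point.

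Two degenerate cases are excluded by the hypothesis.

First, if $g$ is constant, then $aaa\cdots$ or $bbb\cdots$ is best among all words in $a,b$, and hence is optimal from $x_0$.

Second, suppose that $T_a,T_b$ have a common fixed point $x^*$. Equality of the two costs just found gives $g(x^*)=0$. The choice among words in $a,b$ then depends only on the sign of $x-x^*$. It is a deterministic decision problem with finitely many states and discount factors $\beta_i|\lambda_i|$, so it has an eventually periodic optimum.

Thus there is an algebraic affine coordinate $y$ in which $T_a$ fixes $1$ and $T_b$ fixes $0$. In this coordinate $g$ is a nonzero multiple of $\kappa y-\nu/(1-\beta_2)$, with $\nu$ algebraic. Apply (5) to $\chi_0^-$ and $\chi_0^+$. Their costs are equal and both have $E=0$, so

$$H_\omega(\lambda)-H_\omega(B\lambda)=\nu.$$

Lemma 5, with $\lambda'=B\lambda$, completes the proof. ∎

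**Remark 2.** Theorems 1 and 2 determine exactly which words $w_\omega$ a regular algebraic two-state process can force. They do not classify aperiodic optimal sequences that are not codings of these words.

## 5. Average Cost

Without discounting, the difference of two values of $H_\omega$ is replaced by first moments of the series. These can be cancelled by combining three copies of the auxiliary dynamics.

**Theorem 3.** Let $\omega$ be a Sturm ratio. There is a process with four states, two actions $a,b$, no signals, strictly positive rational transition matrices and rational costs such that, from every belief:

(i) every action sequence has lower limiting average cost at least zero;

(ii) $w_\omega$ has average cost zero;

(iii) every eventually periodic sequence has strictly positive average cost.

In particular, no finitely transient policy is optimal for the average cost.

**Proof:** Take $M$ from Lemma 3, and put $r=\operatorname{tr}M\ge3$ and $\sigma=1/r$. For $i=0,1,2$, define the pair $\lambda^{(i)}$ by $(\lambda^{(i)})^u=\sigma^{|M^iu|}$. Put $(\alpha_0,\alpha_1,\alpha_2)=(1,-r,1)$ and

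$$W(u)=\sum_{i=0}^2\alpha_i\sigma^{|M^iu|},\qquad Z=(Z_1,Z_2)^T=\sum_{u\in U}u\,W(u).$$

For $u\ge(1,1)$ we have $|Mu|\ge|u|+2$, so $W(u)>0$. In particular $Z_1>0$.

The vector $Z$ is rational. To see this, put $Z^0=\sum_{u\in U}u\,\sigma^{|u|}$. Apply $x_1\partial_1$ and $x_2\partial_2$ to (8) at $x=(\sigma,\sigma)$. This shows that $\sum_{u\in U}u\,\sigma^{|M^iu|}$ differs from $M^{-i}Z^0$ by a rational vector. The terms in $Z^0$ cancel, because $I-rM^{-1}+M^{-2}=0$.

Let the states be $0,1,2,3$. For every state $k$ and $i\le2$, put

$$P^a_{ki}=\lambda_1^{(i)}\mathbf 1[k=i]+\frac{1-\lambda_1^{(i)}}6,\qquad P^b_{ki}=\lambda_2^{(i)}\mathbf 1[k=i]+\frac{1-\lambda_2^{(i)}}{12}.$$

In each row these three entries are positive and sum to less than $5/6$. Give the remaining probability to state 3. The coordinate $y^{(i)}=12\pi_i-1$ then follows the auxiliary dynamics with slopes $\lambda^{(i)}$. Let $\kappa_i$ be given by (3) with $\lambda=\lambda^{(i)}$ and $\beta_2=1$. Define rational cost vectors by

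$$\pi q^a=\sum_{i=0}^2\alpha_i\kappa_iy^{(i)}-Z_2,\qquad \pi q^b=Z_1.$$

Consider a word with a past, started at the belief determined by that past. Put $d_{m,n}=D_m-D_{m-n}$. For integers $d\ge0$ we have $\sum_{j\ge1}(j-d)_+x^j=x^{d+1}/(1-x)^2$. By (4), the cost of the $a$ numbered $m$ is therefore

$$\sum_{n,j\ge1}W(n,j)(j-d_{m,n})_+-Z_2=E_m-\sum_{(n,j)\in U}W(n,j)\,d_{m,n},\tag{15}$$

where, with $n,j\ge1$ in both sums,

$$E_m=\sum_{j<n\omega}W(n,j)(j-d_{m,n})_++\sum_{j>n\omega}W(n,j)(d_{m,n}-j)_+.$$

Thus $E_m\ge0$, with equality exactly when $|d_{m,n}-n\omega|<1$ for all $n$.

Suppose that the two-sided word is periodic, with $p\ge1$ letters $a$ and $p'$ letters $b$ per period. The sum of $d_{m,n}$ over one period is $np'$. The last term of (15) therefore contributes $-p'Z_1$, which cancels the cost of the letters $b$. The cost per period is $\sum_mE_m$. This is positive, since $d_{m,n}/n\to p'/p\ne\omega$. The word $bbb\cdots$ has average cost $Z_1>0$.

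The coordinates $y^{(i)}$ contract uniformly. Changing the initial belief therefore changes the cost of any finite word by at most a fixed constant. This proves (iii). It also proves (i), on comparing a finite word with one period of its periodic repetition.

For $w_\omega$, use either past from Lemma 4. Then every $E_m$ vanishes, $0\le d_{m,n}\le n\omega+1$, and the average of $d_{m,n}$ over $m$ is $n\omega$. By dominated convergence, the average of (15) is $-\omega Z_1$. There are on average $\omega$ letters $b$ for each $a$, and each costs $Z_1$. This proves (ii). ∎

**Remark 3.** Theorem 3 gives a negative answer to the average cost analogue of the question in [11]. It does not decide that question for the joint spectral radius.

## Appendix

The following published results are used above. Statements (A)–(C) are in Chapters 1 and 7 of [2], and (D) is a special case of the main theorem of [4].

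Let $\mathbb K\subset\mathbb R$ be a number field, and let $S$ be a finite set of its places containing the archimedean ones. Normalize the absolute values so that the product formula holds and $h(x)=\sum_v\log\max(1,|x|_v)$ is the absolute logarithmic height. At the given real place, $|x|_v=|x|^{1/[\mathbb K:\mathbb Q]}$.

**(A) Liouville's inequality.** Every nonzero $x\in\mathbb K$ satisfies $|x|\ge\exp(-[\mathbb K:\mathbb Q]\,h(x))$.

**(B) Subspace Theorem (Schmidt, Schlickewei).** Let $n\ge2$ and $\varepsilon>0$. For each $v\in S$, let $L_{1,v},\dots,L_{n,v}$ be linearly independent linear forms in $n$ variables over $\mathbb K$. The vectors $x$ of $S$-integers satisfying

$$\prod_{v\in S}\prod_{i=1}^n|L_{i,v}(x)|_v\le\exp\bigl(-\varepsilon\max_ih(x_i)\bigr)$$

lie in finitely many proper subspaces of $\mathbb K^n$.

**(C) Unit equation theorem (Evertse; van der Poorten and Schlickewei).** Let $c_1,\dots,c_n\in\mathbb K$ be nonzero. Up to a common factor, $\sum_ic_ix_i=0$ has only finitely many solutions in $S$-units for which no nonempty proper subsum vanishes.

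**(D) Hecke–Mahler values.** If $\theta\in(0,1)$ is irrational and $x_1,x_2$ are nonzero algebraic numbers of modulus less than one, then

$$\sum_{n\ge1}\sum_{j=1}^{\lfloor n\theta\rfloor}x_1^nx_2^j=H_{1/\theta}(x_2,x_1)$$

is transcendental.
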